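\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\Proj}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\T}{\mathrm T}
\newcommand{\N}{\mathrm N}
\newcommand{\D}{\mathrm D}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Retr}{\mathrm{Retr}}

\begin{document}

\title{Alternating Projections in General Position:\\
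Avoidance of Rank Drop, and Almost Global Retractions over $\CC$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near a point where two manifolds meet cleanly, the limit of alternating projections is a smooth retraction. This theory covers neither distant starting points nor the singular points of sets such as the matrices of bounded rank. We describe the limiting map $\psi$ on almost all of the ambient space. Let $\M_1$ be a connected algebraic manifold in $\R^n$ or $\CC^n$, and let $\M_2$ be another one, or the variety of matrices of rank at most $r$. Suppose that the sets are in general position, meaning that one of them has been moved by a rigid motion outside a null set. From almost every starting point, the iterates then converge $R$-linearly, either to a smooth transversal point of $\M_1\cap\M_2$ or to one of finitely many locally nearest pairs, and $\psi$ is real analytic around that starting point. In particular, the rank does not drop in the limit. Over $\CC$, if $\dim\M_1+\dim\M_2\ge n$, the second alternative never occurs, so $\psi$ is an analytic retraction of an open set of full measure onto the smooth part of the intersection. Under this dimension condition, convergence to the intersection from almost every point holds for any two irreducible complex varieties in general position. Examples show that general position cannot be omitted, and that NewtonSLRA lacks the global property.
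\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 65K10 $\cdot$ 90C26 $\cdot$ 14P10 $\cdot$ 37D10.\\
\noindent\textbf{Keywords:} retraction; alternating projections; global convergence; low-rank matrices; singular points; general position.

\section{Introduction}

For two linear subspaces, the alternating projection method (APM) converges from every starting point, and its limit is the orthogonal projection onto the intersection \cite{vN}. For nonconvex sets the general theory is local. Linear convergence is known near transversal and clean intersections \cite{LM,LLM,AC,DIL}, and slower convergence is known under weaker conditions \cite{NR}. Convergence from a random point has been proved for particular models, such as Gaussian phase retrieval \cite{Wal,Zha}.

Chen, He and Huang \cite{CHH} turned from the iterates to their limit, viewed as a function of the starting point. They proved that near a clean intersection of sufficiently smooth manifolds this function induces a second-order retraction. Riemannian optimization on the intersection can therefore be carried out with the two individual projections. Zheng and Chen \cite{ZC} extended the result to accelerated iterations.

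Two obstacles keep this retraction local. First, iterates that start far from the intersection may stall or escape to infinity. Second, in low-rank problems one of the sets is singular, and the iterates may converge to a matrix of deficient rank, where the smooth theory does not apply. Andersson and Carlsson noted this possibility for Hankel matrices and left it aside as a hard problem \cite[Section~2 of the arXiv version]{AC}. We study both obstacles for sets in general position.

\paragraph{Problem setting.}
Let $\FF$ be $\R$ or $\CC$, and let $\M_1,\M_2\subset\FF^n$ be \emph{admissible} sets of dimensions $d_1,d_2$ over $\FF$ (Definition~\ref{def:adm}). This class contains the irreducible complex varieties and the connected real algebraic manifolds of dimensions $1,\dots,n-1$, as well as the real matrices of bounded rank. Denote the smooth parts by $\M_i^\circ$, and put
\[
\M:=\M_1\cap\M_2,\qquad \M^\circ:=\M_1^\circ\cap\M_2^\circ .
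\]
An \emph{APM sequence} starts at any $x_0\in\FF^n$ and satisfies
\begin{equation}\label{eq:APM}\tag{APM}
y_k\in\Proj_{\M_2}(x_k),\qquad x_{k+1}\in\Proj_{\M_1}(y_k).
\end{equation}
No damping or noise is added. We write $\varphi=\Proj_{\M_1}\circ\Proj_{\M_2}$ and $\psi(x_0)=\lim_k x_k$ wherever these are uniquely defined. A \emph{stalling pair} is a pair $(x,y)$ with $x\ne y$, $y\in\Proj_{\M_2}(x)$ and $x\in\Proj_{\M_1}(y)$. A statement holds \emph{in general position} if it holds after $\M_2$ is moved by almost any rigid motion, unitary when $\FF=\CC$.

\begin{theorem}[Informal]\label{thm:informal}
Let $\M_1,\M_2$ be admissible sets in general position.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Every APM sequence converges $R$-linearly, either to a point of $\M$ or to one of finitely many stalling pairs.
\item Suppose that $\M_1$ is a manifold and that $\M_2$ has conical singularities (Definition~\ref{def:con}), as manifolds and bounded-rank varieties do. For almost every $x_0$, the limit is either a point of $\M^\circ$ or a stalling pair that locally minimizes the distance, and $\psi$ is real analytic around $x_0$.
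\item Suppose that $\FF=\CC$ and $d_1+d_2\ge n$. Whatever the singularities, for almost every $x_0$ the limit lies in $\M$. Under the hypotheses of (ii), $\psi$ is an analytic retraction of an open set of full measure onto $\M^\circ$.
\end{enumerate}
\end{theorem}

Part (ii) says that the smoothness and clean intersection assumed in \cite{CHH} hold automatically at the intersection points that APM reaches from typical starts. Part (iii) extends the retraction of \cite{CHH} from a small neighborhood to almost the whole space. Its dimension condition is necessary, because otherwise $\M$ is empty in general position.

The main difficulty lies at the singular points. Arbitrarily close to a matrix of deficient rank, the truncated singular value decomposition is discontinuous and has unbounded derivative. Such limit points also form continua, and they are global minimizers of the distance. Thus the usual saddle-avoidance theorems \cite{Lee,DD} do not apply to them. We show that a sequence converging to such a point has a limiting direction in the normal bundle of the model cone. Along that direction, APM is approximated by a self-adjoint linear \emph{relation}, even where it has no derivative. Transversality and the dilation symmetry of the cone force this relation to have the eigenvalue one in a direction normal to the singular stratum. Convergence to the stratum is therefore exceptional. A further difficulty is that $\varphi$ is not invertible, so we must prove that it does not send an open set into the exceptional one.

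Several ideas are borrowed. Transversality of a general translate goes back to Kleiman \cite{Kle}, and generic transversality was used for local convergence of APM in \cite{DIL}. Smooth stalling pairs are bottlenecks of the underlying real sets, in the sense of \cite{Ekl}. The absence of locally nearest pairs over $\CC$ is Frankel's second-variation argument \cite{Fra}. Obtaining a limiting direction from a normalized Lyapunov function follows the strategy of \cite{KMP}, combined with the discrete {\L}ojasiewicz argument of \cite{AMA}. For a different algorithm on the fixed-rank manifold, random initialization was studied in \cite{HLZ}.

We do not bound the number of iterations needed to reach the linear regime. Fixed special structures, such as Hankel matrices, are not in general position and are not covered.

\paragraph{Outline of this paper.}
Section~\ref{sec:prelim} defines the classes of sets. Section~\ref{sec:revisit} recalls what is needed about projections and the local theory. Section~\ref{sec:main} proves the main results under a deterministic assumption, and then verifies that assumption in general position. Section~\ref{sec:ex} gives the counterexamples.

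\section{Notations and Background}\label{sec:prelim}

\textbf{Notations.}
Let $\E=\FF^n$, with real dimension $\bar n$ and real inner product $\langle a,b\rangle=\mathrm{Re}\,b^*a$. Derivatives, analyticity and the symbol $\dim$ are understood in the real sense unless $\FF$ is mentioned. For a closed set $A$, $\Proj_A(z)$ is the set of points of $A$ nearest to $z$, and $d_A(z)$ is the distance. A vector $u$ is a \emph{proximal normal} to $A$ at $a$ if $\langle u,a'-a\rangle\le C\|a'-a\|^2$ for some $C$ and all $a'\in A$ near $a$. An example is $z-a$ with $a\in\Proj_A(z)$. Proximal normals transform as covectors under $C^2$ changes of coordinates. A subset of a manifold is \emph{null} if it has measure zero in charts. Preimages of null sets under submersions are null.

Let $X$ be an embedded submanifold, $a\in X$ and $u\in\N_aX$. The Weingarten map $\W_u$ is the self-adjoint operator on $\T_aX$ given by $\langle\W_uv,v'\rangle=\langle u,\mathrm{I\!I}_a(v,v')\rangle$, where $\mathrm{I\!I}$ is the second fundamental form. The Hessian of $\frac12\|\cdot-(a+u)\|^2$ on $X$ at $a$ is $I-\W_u$. The normal bundle $\N X$ has tangent space
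\begin{equation}\label{eq:TN}
\T_{(a,u)}\N X=\{(\dot a,\dot u):\ \dot a\in\T_aX,\ \Proj_{\T_aX}\dot u=-\W_u\dot a\}.
\end{equation}
If $X$ is a complex submanifold, then $\mathrm{I\!I}$ is complex bilinear, and so
\begin{equation}\label{eq:anti}
\W_u(\mathrm iv)=-\mathrm i\,\W_uv .
\end{equation}

\subsection{Admissible sets and conical singularities}

\begin{definition}\label{def:adm}
Let $1\le d\le n-1$. A set $A\subset\E$ is \emph{admissible of dimension $d$}, with smooth part $A^\circ$, in the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\FF=\CC$: $A$ is an irreducible algebraic variety of complex dimension $d$, and $A^\circ$ is its nonsingular locus.
\item $\FF=\R$: $A$ is the closure of a connected semialgebraic analytic $d$-manifold $A^\circ$, which is open in $A$, and no point of $A\setminus A^\circ$ has a nonzero proximal normal.
\end{enumerate}
We call $A$ a \emph{manifold} if $A=A^\circ$.
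\end{definition}

In both cases $A^\circ$ is connected. We fix a finite partition of $A$ into semialgebraic analytic submanifolds, called \emph{strata}, one of which is $A^\circ$. When $\FF=\CC$ the strata are taken to be complex.

The next notion is a nonconvex version of cone reducibility \cite{BS}.

\begin{definition}\label{def:con}
An admissible set $A$ has \emph{conical singularities} if the strata can be chosen as follows. For every $p\in A\setminus A^\circ$ there are an open neighborhood $V$ of $p$, an analytic submersion $\sigma$ from $V$ to a Euclidean space $\cF$, and a closed cone $K\subset\cF$ such that:
\begin{enumerate}[label=(\alph*)]
\item $K$ contains a relatively open analytic submanifold $K^\circ$, invariant under positive scaling, with $0\notin K^\circ$, and no point of $K\setminus K^\circ$ has a nonzero proximal normal;
\item $A\cap V=\sigma^{-1}(K)$, $A^\circ\cap V=\sigma^{-1}(K^\circ)$, and $\sigma^{-1}(0)$ is the part in $V$ of the stratum through $p$.
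\end{enumerate}
\end{definition}

For such sets we always use these strata. Manifolds satisfy the definition vacuously.

\begin{lemma}\label{lem:rank}
For $1\le r<\min\{n_1,n_2\}$, the set $\mathcal D_{\le r}$ of matrices in $\FF^{n_1\times n_2}$ of rank at most $r$ is admissible of dimension $r(n_1+n_2-r)$ and has conical singularities. Its smooth part consists of the matrices of rank $r$.
\end{lemma}

\begin{proof}
Stratify by rank. The top stratum is dense, has the stated dimension, and is an orbit of the identity component of $\mathrm{GL}_{n_1}\times\mathrm{GL}_{n_2}$, so it is connected. A matrix of rank less than $r$ stays in the set when any rank-one matrix is added. A proximal normal there is thus orthogonal to all rank-one matrices, and it vanishes.

Let $p$ have rank $r_0<r$. After permuting rows and columns, its leading $r_0\times r_0$ block is invertible. The Schur complement $\sigma(Z)=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$ is a submersion near $p$, and $\operatorname{rank}Z=r_0+\operatorname{rank}\sigma(Z)$. (For $r_0=0$, take $\sigma(Z)=Z$.) Let $K$ be the set of matrices of rank at most $r-r_0$ of the smaller size.
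\end{proof}

\subsection{General position}

Let $\GG$ be the group of motions $gz=Uz+b$, with $U$ orthogonal if $\FF=\R$ and unitary if $\FF=\CC$. Given admissible sets $A_1,A_2$, a property holds \emph{in general position} if it holds for $\M_1=A_1$ and $\M_2=gA_2$ for all $g$ outside a null subset of $\GG$. Since APM commutes with motions, it does not matter which set is moved.

We use three facts about semialgebraic sets \cite{BCR}. The dimension of a set is computed from the image and the fibers of any semialgebraic map on it. The frontier $\mathrm{cl}\,B\setminus B$ of a nonempty set $B$ has smaller dimension than $B$. Every point of $\mathrm{cl}\,B$ is the endpoint of a semialgebraic curve in $B$.

Suppose that $\mathbb H$, which is $\GG$ or its linear part, acts transitively and semialgebraically on a manifold $X$. For semialgebraic $B_1,B_2\subset X$, the first fact applied to $(g,z)\mapsto(gz,z)$ gives
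\begin{equation}\label{eq:count}
\dim\{(g,z)\in\mathbb H\times B_2:\ gz\in B_1\}\le\dim\mathbb H+\dim B_1+\dim B_2-\dim X .
\end{equation}

\subsection{Retraction}

An \emph{analytic retraction} of an open set $\Omega\supset\M^\circ$ onto $\M^\circ$ is an analytic map $\psi:\Omega\to\M^\circ$ that fixes $\M^\circ$ pointwise. It induces the map
\[
\Retr_x(\eta):=\psi(x+\eta),\qquad (x,\eta)\in\T\M^\circ,\quad x+\eta\in\Omega,
\]
which is a retraction in the sense of Riemannian optimization \cite{AM}. This retraction is of \emph{second order} if each curve $t\mapsto\Retr_x(t\eta)$ has acceleration normal to $\M^\circ$ at $t=0$.

\section{Revisit of alternating projections}\label{sec:revisit}

\subsection{The projection far from the set}

Let $A$ be admissible. Denote by $\cR(A)$ the set of points $z$ that have a unique nearest point $a$, with $a\in A^\circ$ and $I-\W_{z-a}\succ0$. This set is semialgebraic and contains $A^\circ$. Put
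\[
\Gamma(A)=\{(a,z):a\in\Proj_A(z)\},\qquad
\Gamma_{\rm bad}(A)=\{(a,z)\in\Gamma(A):z\notin\cR(A)\}.
\]
Let $S(A)$ be the set of pairs $(a,u)$, where $a\in A$ and $u$ is a unit vector normal to the stratum through $a$. Then $\dim S(A)\le\bar n-1$, and $S(A)$ contains all unit proximal normals.

\begin{lemma}\label{lem:proj}
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The set $\cR(A)$ is open. On it, $\Proj_A$ is an analytic submersion to $A^\circ$, with $\D\Proj_A(z)=(I-\W_{z-a})^{-1}\Proj_{\T_aA^\circ}$.
\item For each $\ell>0$, the part of $\Gamma(A)$ on which $\|z-a\|=\ell$ has dimension at most $\bar n-1$.
\item $\dim\Gamma_{\rm bad}(A)\le\bar n-1$. In particular, $\cR(A)$ has full measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:TN}, the map $(a,u)\mapsto a+u$ on $\N A^\circ$ is a local diffeomorphism at $(a,z-a)$. All nearest points of a point close to $z$ are close to $a$, so they are given by the local inverse. Differentiating that inverse yields the formula.

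(ii) The set injects into $S(A)$.

(iii) Suppose that $a\in\Proj_A(a+u)\cap A^\circ$. Then $I-\W_u\succeq0$. For $0\le t<1$, the point $a$ is the unique nearest point to $a+tu$, and $I-\W_{tu}\succ0$. Each normal ray therefore carries at most one bad pair, and the bad pairs with $a\in A^\circ$ inject into $S(A)$.

Now suppose that $a\notin A^\circ$. If $\FF=\R$, then $z=a$. If $\FF=\CC$, the tangent cone of $A$ at $a$ is a complex algebraic cone of complex dimension $d$ \cite[\S8]{Chi}. The vector $z-a$ has nonpositive inner product with this cone, and so is orthogonal to its span. These pairs form a set of dimension at most $2(d-1)+2(n-d)<\bar n$.
\end{proof}

\subsection{Local theory}

The following estimate is a variant of those in \cite{LLM,DIL}.

\begin{lemma}\label{lem:contract}
Let $A$ be closed, $a\in A$, $b\in\E$ and $\ell=\|a-b\|>0$. Let $\chi\in[0,1)$. Suppose that $|\langle u,a-b\rangle|\le\chi\ell$ for every unit proximal normal $u$ to $A$ at a point within distance $\ell$ of $b$. Then $d_A(b)\le q\ell$, where $q=\sqrt{(1+\chi)/2}<1$.
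\end{lemma}

\begin{proof}
Let $a'$ be a point of $A$ nearest to $(a+b)/2$, and put $e=a'-(a+b)/2$. Then $\|e\|\le\ell/2$ and $\|a'-b\|\le\ell$, and $-e$ is a proximal normal at $a'$. Hence
\[
\|a'-b\|^2=\|e\|^2+\langle e,a-b\rangle+\ell^2/4\le(1+\chi)\ell^2/2 .\qedhere
\]
\end{proof}

Smoothness of the limiting map near an attracting manifold of fixed points goes back to Falconer \cite{Fal}, and the retraction property is due to \cite{CHH}. The analytic case has a short proof.

\begin{lemma}\label{lem:local}
Suppose that $\M_1^\circ$ and $\M_2^\circ$ meet transversally at $p$. Near $p$, the map $\psi$ is well defined and analytic, takes values in $\M^\circ$, and satisfies $\D\psi(p)=\Proj_{\T_p\M^\circ}$. Sequences that start close enough to $p$ remain in any given neighborhood of $p$. The induced retraction is of second order.
\end{lemma}

\begin{proof}
The map $\varphi$ is analytic near $p$ and fixes $\M^\circ$. Its derivative $\Proj_{\T_p\M_1^\circ}\Proj_{\T_p\M_2^\circ}$ is the identity on $\T_p\M^\circ$, and maps $\N_p\M^\circ$ into itself with norm less than one. In analytic coordinates $(s,t)$ centered at $p$, with $\M^\circ=\{t=0\}$, we thus have
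\[
\varphi(s,t)=\bigl(s+B_1(s,t)t,\ B_2(s,t)t\bigr),\qquad\|B_2(0,0)\|<1 .
\]
Extend this map holomorphically. For small complex $(s,t)$, the second component decays geometrically under iteration, and the total change of the first is $O(\|t\|)$. The iterates converge uniformly on a complex neighborhood, so their limit is holomorphic and $\D\psi(p)=\lim_k\D\varphi(p)^k$.

Finally, let $\eta\in\T_p\M^\circ$ and $c(t)=\Proj_{\M}(p+t\eta)$. The vector $p+t\eta-c(t)$ is normal at $c(t)$ and has size $O(t^2)$. Therefore $\psi(p+t\eta)=c(t)+O(t^4)$, and $c$ has normal acceleration at $0$ \cite{AM}.
\end{proof}

\section{A Global Framework for the Limiting Map}\label{sec:main}

We first state the three properties on which the analysis rests. Subsection~\ref{sub:conv} proves convergence of every sequence. Subsections~\ref{sub:stall} and~\ref{sub:sing} treat stalling pairs and singular points, and Subsection~\ref{sub:thm} gives the main theorems. The three properties are verified in Subsection~\ref{sub:verify}.

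Call an APM sequence \emph{regular} if $x_k\in\cR(\M_2)$ and $y_k\in\cR(\M_1)$ for all $k\ge0$. It is then the only APM sequence from $x_0$, and each iterate is analytic as a function of the starting point near $x_0$.

\begin{assumption}\label{ass}
The sets $\M_1,\M_2$ are admissible and satisfy the following.
\begin{enumerate}[leftmargin=*,label=(A\arabic*)]
\item There are $\varepsilon>0$ and $\chi\in[0,1)$ such that $|\langle u,v\rangle|\le\chi$ whenever $(a,u)\in S(\M_1)$, $(b,v)\in S(\M_2)$ and $\|a-b\|\le\varepsilon(1+\|a\|+\|b\|)$.
\item There are finitely many stalling pairs $(x,y)$. Each satisfies $x\in\cR(\M_2)$ and $y\in\cR(\M_1)$, and is a nondegenerate critical point of $f(x,y)=\frac12\|x-y\|^2$ on $\M_1^\circ\times\M_2^\circ$.
\item For almost every $x_0$, the sequence is regular, and either all the maps $x_0\mapsto x_k\in\M_1^\circ$, $k\ge1$, or all the maps $x_0\mapsto y_k\in\M_2^\circ$, $k\ge1$, are submersions at $x_0$.
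\end{enumerate}
\end{assumption}

Taking $a=b$ in (A1) shows that the strata of the two sets meet transversally.

A family of APM sequences is \emph{thin} if there are null sets $Z_i\subset\M_i^\circ$ such that every member has $x_k\in Z_1$ and $y_k\in Z_2$ for all large $k$. Under (A3), \emph{the starting points of a thin family form a null set}. Indeed, up to a null set they lie in countably many preimages of $Z_1$ and $Z_2$ under submersions.

\subsection{Convergence from every starting point}\label{sub:conv}

\begin{proposition}\label{prop:conv}
Under (A1) and (A2), every APM sequence either converges $R$-linearly to a point of $\M$, or satisfies $(x_k,y_k)\to(x,y)$ for a stalling pair $(x,y)$.
\end{proposition}

\begin{proof}
Write $z_0,z_1,z_2,\dots$ for $x_1,y_1,x_2,\dots$. The lengths $\ell_j=\|z_{j+1}-z_j\|$ are nonincreasing. Since $z_j-z_{j+1}$ is a proximal normal at $z_{j+1}$, (A1) and Lemma~\ref{lem:contract} give
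\begin{equation}\label{eq:step}
\ell_j\le\varepsilon(1+\|z_{j+1}\|)\quad\Longrightarrow\quad\ell_{j+1}\le q\ell_j .
\end{equation}
This applies to every step that ends outside the ball of radius $\ell_0/\varepsilon$ about the origin. Those steps have total length at most $\ell_0/(1-q)$, so the sequence is bounded.

If $\ell_j\to0$, then \eqref{eq:step} applies for all large $j$, and the first alternative holds.

Otherwise $\ell_j\to\ell>0$. A cluster point $(x,y)$ of $(x_k,y_k)$ satisfies $\|x-y\|=d_{\M_2}(x)=d_{\M_1}(y)=\ell$, so it is a stalling pair. By (A2), $\varphi$ is single-valued and continuous near each such $x$, and fixes it. Hence $\|x_{k+1}-x_k\|\to0$. The cluster set of $(x_k)$ is then connected and finite, so it is a point. The sequence $(y_k)$ converges by continuity of $\Proj_{\M_2}$ at that point.
\end{proof}

\subsection{Stalling pairs}\label{sub:stall}

A stalling pair is \emph{locally nearest} if it is a local minimizer of $f$.

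\begin{proposition}\label{prop:stall}
Assume (A2), and let $(x,y)$ be a stalling pair.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Every APM sequence that converges to $(x,y)$ does so $R$-linearly.
\item If the pair is locally nearest, then $x$ is an attracting fixed point of $\varphi$. Otherwise, the sequences converging to it form a thin family.
\item If $\FF=\CC$ and $d_1+d_2\ge n$, the pair is not locally nearest.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T_1=\T_x\M_1^\circ$, $T_2=\T_y\M_2^\circ$ and $C=\Proj_{T_1}|_{T_2}$. The operators $H_1=I-\W_{y-x}$ on $T_1$ and $H_2=I-\W_{x-y}$ on $T_2$ are positive definite, and
\[
\mathrm{Hess}\,f(x,y)=\begin{pmatrix}H_1&-C\\-C^*&H_2\end{pmatrix},\qquad
\D\varphi(x)|_{T_1}=H_1^{-1}CH_2^{-1}C^* .
\]
Put $\widetilde C=H_1^{-1/2}CH_2^{-1/2}$. Nondegeneracy of the Hessian means that $1$ is not a singular value of $\widetilde C$. The pair is locally nearest exactly when all singular values are less than $1$. Moreover, $\D\varphi(x)|_{T_1}$ is similar to $\widetilde C\widetilde C^*$, and $\D(\Proj_{\M_2}\circ\Proj_{\M_1})(y)|_{T_2}$ is similar to $\widetilde C^*\widetilde C$. This proves attraction in the locally nearest case.

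Choose coordinates on $\M_1^\circ$ that diagonalize $\D\varphi(x)|_{T_1}$. Consider two orbits that converge to $x$ and stay in a small coordinate ball. Let $s_k$ and $u_k$ be the norms of the components of their difference for the eigenvalues below and above $1$. Lemma~\ref{lem:cone} with $\gamma=1$ shows that $u_k\le s_k$ and that $s_k$ decays geometrically. Taking one orbit to be constant proves (i). If some eigenvalue exceeds $1$, the inequality $u_0\le s_0$ puts the initial points of all these orbits in a Lipschitz graph of positive codimension. The same argument applies on $\M_2^\circ$, and (ii) follows.

For (iii), the complex subspaces $T_1,T_2$ both lie in the complex hyperplane orthogonal to $x-y$. As $d_1+d_2>n-1$, they contain a common vector $v\ne0$. The Hessian form at $(v,v)$ equals
\[
-\langle\W_{y-x}v,v\rangle-\langle\W_{x-y}v,v\rangle .
\]
By \eqref{eq:anti}, this changes sign when $v$ is replaced by $\mathrm iv$. The Hessian is thus not positive definite. Being nondegenerate, it has a negative eigenvalue.
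\end{proof}

\subsection{Singular points}\label{sub:sing}

In this subsection we assume only that $\M_1$ is a manifold, that $\M_2$ has conical singularities, and that $\M_1$ is transversal to the strata of $\M_2$. Call an APM sequence \emph{singular} if it converges to a point $p\in\M\setminus\M^\circ$ and $x_k\notin\M_2$ for all $k\ge1$. We will prove that the singular sequences form a thin family.

\paragraph{Coordinates.}
Fix $\sigma$ and $K$ as in Definition~\ref{def:con}, and let $p$ be any point of $\M_1\cap\sigma^{-1}(0)$. Put $\Pi=\Proj_{\T_p\M_1}$. By transversality, $\D\sigma(p)$ maps $\T_p\M_1$ onto $\cF$. After an invertible linear change of $\cF$, we may therefore assume that
\begin{equation}\label{eq:normalize}
\D\sigma(p)\,\Pi\,\D\sigma(p)^*=I,\qquad G:=\D\sigma(p)\D\sigma(p)^*\succeq I .
\end{equation}
Let $L=\T_p\M_1\cap\ker\D\sigma(p)$. Then $c=\sigma(x)$ and $w=\Proj_L(x-p)$ are coordinates on $\M_1$ near $p$.

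Let $x_k\in\M_1\setminus\M_2$ be near $p$. Since $x_k-y_k$ is a nonzero proximal normal at $y_k$, we have
\begin{equation}\label{eq:mult}
x_k=y_k+\D\sigma(y_k)^*\mu_k,\qquad \kappa_k:=\sigma(y_k)\in K^\circ,\qquad
\zeta_k:=(\kappa_k,\mu_k)\in\N K^\circ ,
\end{equation}
for a unique $\mu_k\neq0$. Near $(x,\mu)=(p,0)$, the first equation has a unique solution $y(x,\mu)$ near $p$. It is analytic, with $y(x,0)=x$ and $\D_\mu y(p,0)=-\D\sigma(p)^*$. Also, $\Proj_{\M_1}$ is analytic near $p$. Factoring out $\mu$ gives the exact relations
\begin{equation}\label{eq:model}
\kappa_k=c_k-G_k\mu_k,\qquad c_{k+1}=c_k-I_k\mu_k,\qquad w_{k+1}=w_k+J_k\mu_k .
\end{equation}
Here $(G_k,I_k,J_k)$ is the value at $(x_k,\mu_k)$ of a fixed analytic function that equals $(G,I,0)$ at $(p,0)$. These relations remain valid at points where $\Proj_{\M_2}$ is multivalued.

\begin{lemma}[Limiting direction]\label{lem:dir}
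For every singular sequence with limit $p$, there are a unit vector $\theta\in\cF$, a point $\xi\in K^\circ$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:zeta}
\frac{\zeta_k}{\|c_k\|}\ \longrightarrow\ \zeta:=\bigl(\xi,(1-\lambda)\theta\bigr)\in\N K^\circ,
\qquad \theta=\xi+(1-\lambda)G\theta .
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $k$ is large, and constants may depend on the sequence.

\textbf{Step 1: rescaling.}
By transversality, the range of $\D\sigma(p)^*$ meets $\N_p\M_1$ only at $0$. In view of \eqref{eq:mult}, Lemma~\ref{lem:contract} applies near $p$ to both projections. Each step is therefore shorter than the preceding one by a factor $q<1$. Consequently $\|x_k-p\|=O(\|x_k-y_k\|)$. Conversely, $\|x_k-y_k\|\le d_{\sigma^{-1}(0)}(x_k)=O(\|c_k\|)$. Thus $\rho_k:=\|c_k\|$, $\|\mu_k\|$ and $\|x_k-p\|$ are comparable, and all are $O(q^k)$. Put
\[
\theta_k=c_k/\rho_k,\qquad\xi_k=\kappa_k/\rho_k,\qquad\nu_k=\mu_k/\rho_k,\qquad\lambda_k=\rho_{k+1}/\rho_k .
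\]
These sequences are bounded, and $\|\nu_k\|$ is bounded away from zero. By \eqref{eq:model}, and because $K^\circ$ is invariant under scaling,
\begin{equation}\label{eq:scaled}
\theta_k-\xi_k=G\nu_k+O(q^k),\qquad
\lambda_k\theta_{k+1}=\theta_k-\nu_k+O(q^k),\qquad\langle\xi_k,\nu_k\rangle=0 .
\end{equation}

\textbf{Step 2: a Lyapunov function.}
Write $|a|^2=\langle a,G^{-1}a\rangle$, and define
\[
Q(\theta,\xi)=\tfrac12\|\theta\|^2-\tfrac12|\theta-\xi|^2,\qquad
h(\theta)=\max_{\xi\in K}Q(\theta,\xi),\qquad Q_k=Q(\theta_k,\xi_k).
\]
Since $G\succeq I$, the function $Q$ is convex in $\theta$, and $Q(\theta,0)\ge0$. If $\xi$ attains the maximum, then $G^{-1}(\theta-\xi)$ is a proximal normal to $K$ at $\xi$. For $\theta\ne0$, the maximum is therefore not attained at $0$. Hence the continuous function $h$ has a positive minimum on the unit sphere $\mathbb S$ of $\cF$.

For $\kappa=O(\rho_k)$, linearizing the submersion $\sigma$ at $p$ gives
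\[
d_{\sigma^{-1}(\kappa)}(x_k)=|c_k-\kappa|+O(\rho_k^2).
\]
The left side is minimized over $\kappa\in K$ by $\kappa_k$. It follows that
\begin{equation}\label{eq:almost}
Q_k\ge h(\theta_k)-O(q^k).
\end{equation}
From \eqref{eq:scaled} we obtain, up to errors $O(q^k)$,
\begin{equation}\label{eq:grad}
\nabla_\theta Q(\theta_k,\xi_k)=\lambda_k\theta_{k+1},\qquad
\nabla_\xi Q(\theta_k,\xi_k)=\nu_k,\qquad
2Q_k=\lambda_k\langle\theta_{k+1},\theta_k\rangle .
\end{equation}
In particular, $\lambda_k$ is bounded away from zero. By \eqref{eq:almost} at index $k+1$ and convexity in $\theta$,
\begin{equation}\label{eq:increase}
Q_{k+1}\ge Q(\theta_{k+1},\xi_k)-O(q^k)\ge Q_k+\tfrac{\lambda_k}2\|\theta_{k+1}-\theta_k\|^2-O(q^k).
\end{equation}
Hence $Q_k$ converges to a limit $Q^*>0$.

\textbf{Step 3: finite length.}
At each cluster point $(\theta,\xi)$ of $(\theta_k,\xi_k)$, the point $\xi$ maximizes $Q(\theta,\cdot)$ by \eqref{eq:almost}, and $\xi\ne\theta$ by \eqref{eq:scaled}. So $\xi$ has a nonzero proximal normal, and $\xi\in K^\circ$. The cluster set is thus a compact subset of the analytic manifold $\mathbb S\times K^\circ$, and $Q=Q^*$ on it.

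By the {\L}ojasiewicz gradient inequality \cite{Loj}, there is $\vartheta\in[\frac12,1)$ such that $|Q-Q^*|^\vartheta=O(\|\operatorname{grad}Q\|)$ near the cluster set, where the gradient is taken on $\mathbb S\times K^\circ$. Put $b_k=\|\theta_{k+1}-\theta_k\|+q^{k/2}$. Since $\nu_k$ is normal to $K^\circ$ at $\xi_k$, \eqref{eq:grad} shows that this gradient is $O(b_k)$ at $(\theta_k,\xi_k)$.

Let $E_k=Q^*-Q_k+Cq^k$, with $C$ large. By \eqref{eq:increase}, $E_k-E_{k+1}\ge ab_k^2$ for some $a>0$. As $E_k\to0$, we have $E_k>0$. Also $E_k^\vartheta=O(b_k)$. Concavity now gives
\[
E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{E_k-E_{k+1}}{E_k^\vartheta}\ge a'b_k,\qquad a'>0 .
\]
Thus $\sum_kb_k<\infty$, and $\theta_k$ converges to some $\theta$. By \eqref{eq:grad}, $\lambda_k\to\lambda:=2Q^*$. By \eqref{eq:scaled}, $\nu_k\to(1-\lambda)\theta$ and $\xi_k\to\xi=\theta-(1-\lambda)G\theta$. Finally, $\lambda=1-|\theta-\xi|^2<1$.
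\end{proof}

Next we linearize \eqref{eq:model} along the ray through $\zeta$. The result need not be the graph of an operator. It is the subspace
\[
\Lambda=\bigl\{(\dot\kappa+G\dot\mu,\ \dot\kappa+(G-I)\dot\mu):\ (\dot\kappa,\dot\mu)\in\T_\zeta\N K^\circ\bigr\}\subset\cF\times\cF .
\]

\begin{lemma}[A neutral direction]\label{lem:split}
There are an orthogonal decomposition $\cF=\cF^{\rm s}\oplus\cF^{\rm u}$ and a number $\alpha\in(\lambda,1)$ such that every $(a,a_+)\in\Lambda$ satisfies
\[
\|a_+^{\rm s}\|\le\alpha\|a^{\rm s}\|,\qquad\|a_+^{\rm u}\|\ge\|a^{\rm u}\| .
\]
Moreover, $\cF^{\rm u}$ contains the nonzero vector $\xi$.
\end{lemma}

\begin{proof}
The linear map that defines $\Lambda$ is invertible, so $\dim\Lambda=\dim\cF$. For $(a,a_+)$ and $(a',a_+')$ in $\Lambda$, the symmetry of $G$ and \eqref{eq:TN} give
\[
\langle a,a_+'\rangle-\langle a_+,a'\rangle=\langle\dot\mu,\dot\kappa'\rangle-\langle\dot\kappa,\dot\mu'\rangle=0 .
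\]
Let $\cF_0$ be the projection of $\Lambda$ to the first factor. These two properties imply that
\[
\Lambda=\{(a,Ba+e):a\in\cF_0,\ e\in\cF_0^\perp\}
\]
for a self-adjoint operator $B$ on $\cF_0$. Let $\cF^{\rm s}$ be the sum of its eigenspaces for eigenvalues of modulus less than one, and let $\cF^{\rm u}$ be the orthogonal complement in $\cF$. The inequalities hold for $\alpha$ close enough to one.

The normal space of $K^\circ$ is constant along rays, so the curve $t\mapsto(t\xi,(1-\lambda)\theta)$, $t>0$, lies in $\N K^\circ$. Hence $(\xi,0)\in\T_\zeta\N K^\circ$ and $(\xi,\xi)\in\Lambda$. This means that $B\xi=\xi$.
\end{proof}

Fix $p$ and $\zeta$ as in Lemma~\ref{lem:dir}. An APM sequence is \emph{$\delta$-trapped} if, for all $k\ge0$, we have $x_k\in\M_1\setminus\M_2$, $\|x_k-p\|<\delta$, and the angle between $\zeta_k$ and $\zeta$ is less than $\delta$. Different trapped sequences may have different limits and different rates.

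\begin{lemma}\label{lem:trap}
For small $\delta>0$, the points $x_0$ of the $\delta$-trapped sequences form a null subset of $\M_1$, and their points $y_0$ form a null subset of $\M_2^\circ$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\delta$, on $k$, or on the sequences.

\textbf{Step 1: decay.}
For a trapped sequence, put $t_k=\|\zeta_k\|/\|\zeta\|$. By \eqref{eq:model} and \eqref{eq:zeta},
\[
c_k=t_k(\theta+O(\delta)),\qquad c_{k+1}=t_k(\lambda\theta+O(\delta)).
\]
Since $\lambda<\alpha$, for small $\delta$ we obtain
\begin{equation}\label{eq:decay}
\|c_k\|+\|\mu_k\|=O(\delta\alpha^k).
\end{equation}

\textbf{Step 2: comparison of two sequences.}
Take two trapped sequences, and mark differences of corresponding quantities by hats. Put
\[
M_k=\|\hat c_k\|+\|\hat c_{k+1}\|+\alpha^k\|\hat w_k\| .
\]
The coefficients in \eqref{eq:model} are Lipschitz functions of $(w_k,c_k,\mu_k)$ and lie within $O(\delta)$ of $(G,I,0)$. Subtract the relations for the two sequences, and replace the coefficients by $(G,I,0)$. By \eqref{eq:decay}, the error is $O(\delta)(\|\hat\mu_k\|+\|\hat c_k\|+\alpha^k\|\hat w_k\|)$. The second relation then shows that $\|\hat\mu_k\|=O(M_k)$. Hence, up to errors $O(\delta M_k)$,
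\begin{equation}\label{eq:diff}
\hat c_k=\hat\kappa_k+G\hat\mu_k,\qquad
\hat c_{k+1}=\hat\kappa_k+(G-I)\hat\mu_k,\qquad\hat w_{k+1}=\hat w_k .
\end{equation}
In particular, $\|\hat\zeta_k\|=O(M_k)$.

The manifold $\N K^\circ$ is invariant under positive scaling. In a conic neighborhood of $\zeta$, it is therefore the graph of a positively homogeneous analytic map over an open convex cone in $\T_\zeta\N K^\circ$. The derivative of that map is constant along rays and vanishes at $\zeta$, so it is $O(\delta)$ within angle $O(\delta)$ of $\zeta$. It follows that $\hat\zeta_k$ lies within $O(\delta\|\hat\zeta_k\|)$ of $\T_\zeta\N K^\circ$, whatever the relative sizes of the two sequences. By \eqref{eq:diff}, the pair $(\hat c_k,\hat c_{k+1})$ lies within $O(\delta M_k)$ of $\Lambda$.

Set $u_k=\|\hat c_k^{\,\rm u}\|$ and $s_k=\|\hat c_k^{\,\rm s}\|+\alpha^k\|\hat w_k\|$. Lemma~\ref{lem:split} and \eqref{eq:diff} give
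\[
s_{k+1}\le\alpha s_k+O(\delta M_k),\qquad u_{k+1}\ge u_k-O(\delta M_k).
\]
Here $M_k\le s_k+u_k+s_{k+1}+u_{k+1}$, and $u_k=O(\alpha^k)$ by \eqref{eq:decay}. For small $\delta$, Lemma~\ref{lem:cone} with $\alpha<\gamma<\beta=1$ yields
\begin{equation}\label{eq:graph}
\|\hat c_0^{\,\rm u}\|\le\|\hat c_0^{\,\rm s}\|+\|\hat w_0\| .
\end{equation}

\textbf{Step 3: null sets.}
Let $v=\Pi\,\D\sigma(p)^*\xi$. By \eqref{eq:normalize}, $\D\sigma(p)v=\xi\in\cF^{\rm u}\setminus\{0\}$. Also $\Proj_Lv=0$ and $\Pi v=v$. We have
\[
\hat c_0=\D\sigma(p)\hat x_0+O(\delta\|\hat x_0\|),\qquad\hat w_0=\Proj_L\hat x_0 .
\]
So \eqref{eq:graph} forces a nonzero $\hat x_0$ to make an angle with the line $\R v$ that is bounded below, independently of small $\delta$. This also holds for $\hat x_1$, because a tail of a trapped sequence is trapped. Since $\hat x_1=\Pi\hat y_0+O(\delta\|\hat y_0\|)$, it then holds for $\hat y_0$.

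On the other hand, both $\T_{x_0}\M_1$ and $\T_{y_0}\M_2^\circ$ contain vectors within $O(\delta)$ of $v$. For the second space, note that it is the preimage of $\T_{\kappa_0}K^\circ$ under $\D\sigma(y_0)$, and that $\kappa_0\in\T_{\kappa_0}K^\circ$ makes an angle $O(\delta)$ with $\xi$. Thus, seen from any one of its points, each of the two sets in the statement misses an open cone of tangent directions. Neither set contains a Lebesgue density point of itself, so both are null.
\end{proof}

\begin{proposition}\label{prop:sing}
Let $\M_1$ be a manifold transversal to the strata of a set $\M_2$ with conical singularities. Then the singular sequences form a thin family.
\end{proposition}

\begin{proof}
Countably many of the sets $\sigma^{-1}(0)$ in Definition~\ref{def:con} cover $\M_2\setminus\M_2^\circ$. It suffices to fix one map $\sigma$ and treat the singular sequences with limit in $\sigma^{-1}(0)$.

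By Lemma~\ref{lem:dir}, for each such sequence the pair $(x_k,\zeta_k/\|\zeta_k\|)$ converges in the product of $\M_1$ with the unit sphere of $\cF\times\cF$. The normalization \eqref{eq:normalize} depends on the limit $p$, but it changes this sphere only by a homeomorphism. Around each limit so obtained, Lemma~\ref{lem:trap} gives an open set, and two null sets that contain the iterates of every sequence remaining in that open set. Countably many of these open sets cover all the limits. Every singular sequence under consideration eventually remains in one of them. Take $Z_1$ and $Z_2$ to be the unions of the corresponding null sets.
\end{proof}

\subsection{The limiting map almost everywhere}\label{sub:thm}Let $\Omega$ be the set of starting points of regular sequences that converge to a point of $\M^\circ$. Let $\Omega'$ be the set of starting points of regular sequences that converge to a locally nearest stalling pair.

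\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Every APM sequence converges $R$-linearly, to a point of $\M$ or to one of finitely many stalling pairs.
\item The sets $\Omega$ and $\Omega'$ are open. On $\Omega'$, the map $\psi$ is locally constant. On $\Omega$, it is an analytic retraction onto $\M^\circ$, is a submersion almost everywhere, and induces a second-order retraction.
\item If $\M_1$ is a manifold and $\M_2$ has conical singularities, then $\Omega\cup\Omega'$ has full measure in $\E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:conv} together with Proposition~\ref{prop:stall}(i).

By Lemma~\ref{lem:local}, $\Omega$ contains a neighborhood of $\M^\circ$ on which $\psi$ is analytic. By Proposition~\ref{prop:stall}(ii), $\Omega'$ contains a neighborhood of $x$ on which $\psi\equiv x$, for each locally nearest pair $(x,y)$. A sequence from $\Omega\cup\Omega'$ enters one of these neighborhoods after finitely many steps, which are analytic near $x_0$. This gives openness, analyticity and local constancy. By the formula for $\D\psi$, the restriction of $\psi$ to either $\M_i^\circ$ is a submersion near $\M^\circ$. Since $\psi(x_0)=\psi(x_k)=\psi(y_k)$, (A3) shows that $\psi$ is a submersion almost everywhere in $\Omega$. This proves (ii).

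For (iii), almost every sequence is regular by (A3). A regular sequence has $y_k\in\M_2^\circ$ for all $k$. If $x_k\in\M_2$ for some $k\ge1$, it is therefore eventually constant at a point of $\M^\circ$. So a regular sequence with $x_0\notin\Omega\cup\Omega'$ is either singular, or converges to a stalling pair that is not locally nearest. Both families are thin, by Propositions~\ref{prop:sing} and~\ref{prop:stall}(ii).
\end{proof}

\begin{theorem}\label{thm:complex}
Suppose that Assumption~\ref{ass} holds, that $\FF=\CC$, and that $d_1+d_2\ge n$. For almost every $x_0$, APM converges $R$-linearly to a point of $\M$. If, in addition, $\M_1$ is a manifold and $\M_2$ has conical singularities, then $\psi$ is an analytic retraction onto $\M^\circ$ of the open set $\Omega$, which has full measure in $\CC^n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:stall}(iii), no stalling pair is locally nearest. Thus $\Omega'$ is empty, and the sequences converging to stalling pairs form a thin family. Apply Theorem~\ref{thm:main}.
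\end{proof}

\begin{remark}[Tangent vectors of any length]
The trial points $x+\eta$, $(x,\eta)\in\T\M^\circ$, may fill only a null subset of $\E$. We therefore do not claim that $\Retr$ is defined for almost every tangent vector. A small perturbation of the trial point removes this restriction. Under all the hypotheses of Theorem~\ref{thm:complex}, let $\omega$ be uniformly distributed in the unit ball. For \emph{every} $(x,\eta)\in\T\M^\circ$, the point $\psi(x+\eta+\|\eta\|^3\omega)$ is almost surely defined and lies in $\M^\circ$. As $\eta\to0$, it equals $\Retr_x(\eta)+O(\|\eta\|^3)$.
\end{remark}

\subsection{Verification of the assumption in general position}\label{sub:verify}

\begin{proposition}\label{prop:generic}
For any admissible sets $A_1,A_2$, Assumption~\ref{ass} holds for $\M_1=A_1$ and $\M_2=gA_2$, for almost every $g\in\GG$.
\end{proposition}

With Theorems~\ref{thm:main} and~\ref{thm:complex}, this proves Theorem~\ref{thm:informal}.

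\begin{proof}[Proof of (A1)]
The group $\GG$ acts transitively on pairs consisting of a point and a unit vector. These form a manifold of dimension $2\bar n-1$. Since $\dim\mathrm{cl}\,S(A_i)\le\bar n-1$, \eqref{eq:count} gives
\begin{equation}\label{eq:finite}
\mathrm{cl}\,S(\M_1)\cap\mathrm{cl}\,S(\M_2)=\emptyset\qquad\text{for almost every }g .
\end{equation}

Let $S_\infty(A)$ be the set of limits of $(a_k/\|a_k\|,u_k)$, where $(a_k,u_k)\in S(A)$ and $\|a_k\|\to\infty$. In the coordinates $(1/\|a\|,a/\|a\|,u)$ it is part of the frontier of $S(A)$, so $\dim S_\infty(A)\le\bar n-2$. Each $(e,u)\in S_\infty(A)$ is approached along a semialgebraic curve $(a(t),u(t))$, with $a(t)$ in one stratum. By Puiseux expansion, the tangent line of $a(t)$ tends to $\R e$. Hence $\langle e,u\rangle=0$. When $\FF=\CC$, the set $S_\infty(A)$ is invariant under multiplication of $u$ by unit complex numbers. In both cases it thus consists of $\FF$-orthonormal pairs.

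The linear part $\mathbb H$ of $\GG$ acts transitively on such pairs. They form a manifold of dimension $2\bar n-3$ if $\FF=\R$, and $2\bar n-4$ if $\FF=\CC$. For $B_i=S_\infty(A_i)$, the set in \eqref{eq:count} has dimension less than $\dim\mathbb H$ in the real case. In the complex case it has dimension at most $\dim\mathbb H$, and each of its nonempty fibers over $\mathbb H$ contains a circle. Its image in $\mathbb H$ is null in both cases. Since $S_\infty(gA_2)=US_\infty(A_2)$,
\begin{equation}\label{eq:infinite}
S_\infty(\M_1)\cap S_\infty(\M_2)=\emptyset\qquad\text{for almost every }g .
\end{equation}

If (A1) fails, there are $(a_k,u_k)\in S(\M_1)$ and $(b_k,v_k)\in S(\M_2)$ with $u_k-v_k\to0$ and $\|a_k-b_k\|=o(1+\|a_k\|+\|b_k\|)$. A bounded subsequence of $(a_k)$ contradicts \eqref{eq:finite}, and $\|a_k\|\to\infty$ contradicts \eqref{eq:infinite}.
\end{proof}

\begin{proof}[Proof of (A2)]
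A stalling pair satisfies $(x,y)\in\Gamma(A_1)$ and $(y,x)=(ga,gz)$ for some $(a,z)\in\Gamma(A_2)$. We count the choices with $(x,y)\in\Gamma_{\rm bad}(A_1)$. By Lemma~\ref{lem:proj}, there are at most $\bar n-1$ dimensions for $(x,y)$, and then at most $\bar n-1$ for $(a,z)$, whose distance is prescribed. Since $\GG$ is transitive on pairs at a given positive distance, there remain $\dim\GG-(2\bar n-1)$ dimensions for $g$. The total is less than $\dim\GG$. The same count applies if $(a,z)\in\Gamma_{\rm bad}(A_2)$. So for almost every $g$, all stalling pairs have $x\in\cR(\M_2)$ and $y\in\cR(\M_1)$.

For $(x,u)\in\N A_1^\circ$ and $(a,v)\in\N A_2^\circ$, with $u,v\ne0$, put
\[
\Phi_g(x,u,a,v)=(x+u-ga,\ u+Uv)\in\E\times\E .
\]
Its zeros correspond to the critical points $(x,ga)$ of $f$ with $f>0$. The map $\Phi$ is a submersion jointly in $g$ and the other variables. Indeed, translations change only the first component, and do so arbitrarily, while rotations and dilations of $v$ give every variation of the second. By the parametric transversality theorem, $0$ is a regular value of $\Phi_g$ for almost every $g$. The domain has dimension $2\bar n$, so $\D\Phi_g$ is invertible at every zero. The zeros form a discrete semialgebraic set, which is finite.

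A kernel vector $(\dot x,\dot y)$ of $\mathrm{Hess}\,f$ satisfies $H_1\dot x=C\dot y$ and $H_2\dot y=C^*\dot x$, in the notation of Proposition~\ref{prop:stall}. By \eqref{eq:TN}, the vectors $(\dot x,\dot y-\dot x)$ and $(\dot y,\dot x-\dot y)$ are then tangent to $\N\M_1^\circ$ and $\N\M_2^\circ$. They determine a kernel vector of $\D\Phi_g$, so they vanish.
\end{proof}

\begin{proof}[Proof of (A3)]
Suppose first that $d_1\le d_2$. We claim that for almost every $g$:
\begin{enumerate}[label=(\alph*)]
\item for almost every $y\in\M_2^\circ$, we have $y\in\cR(\M_1)$, and $\Proj_{\M_1}|_{\M_2^\circ}$ is a submersion at $y$;
\item for almost every $x\in\M_1^\circ$, we have $x\in\cR(\M_2)$ and $\Proj_{\M_2}(x)\in\cR(\M_1)$, and $\varphi|_{\M_1^\circ}$ is a local diffeomorphism at $x$.
\end{enumerate}
The exceptional sets are semialgebraic. By Fubini's theorem, it suffices to prove each claim for almost every choice of the point and $g$ together.

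\textbf{Step 1: proof of (a).}
Fix $a\in A_2^\circ$, and use $y=ga$ and $U$ as coordinates on $\GG$. Almost every $y$ lies in $\cR(A_1)$. Let $x$ be its projection. For almost every $U$, the orthogonal complement of $\T_y\M_2^\circ=U\T_aA_2^\circ$ meets $\T_xA_1^\circ$ trivially, because $d_1\le d_2$. The claim follows from Lemma~\ref{lem:proj}(i).

\textbf{Step 2: a property of $A_1$ alone.}
Abbreviate $T_x=\T_xA_1^\circ$. For $y\ne x$, let $\Pi_{xy}$ be the orthogonal projection onto $(\FF(x-y))^\perp$. Call $(x,y)\in A_1^\circ\times\E$ \emph{good} if $y\in\cR(A_1)\setminus\{x\}$ and, with $x'=\Proj_{A_1}(y)$, the map
\begin{equation}\label{eq:good}
\Proj_{T_{x'}}\Pi_{xy}:\ T_x\to T_{x'}
\end{equation}
is invertible. We show that almost every pair is good.

Put $y=x'+u'$, and let $(x,x',u')$ range over the whole connected analytic manifold $A_1^\circ\times\N A_1^\circ$, without requiring $x'$ to be nearest to $y$. After multiplication by $\|x-y\|^2$, the map \eqref{eq:good} is an analytic homomorphism of vector bundles. It is invertible when $x=x'$ and $u'\ne0$, and hence outside a null set. The assertion follows, since $y\mapsto(x',u')$ identifies $\cR(A_1)$ with an open subset of $\N A_1^\circ$.

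\textbf{Step 3: proof of (b).}
For $x\in A_1^\circ$, use $z=g^{-1}x$ and $U$ as coordinates on $\GG$. Almost every $z$ lies in $\cR(A_2)\setminus A_2$. For such $z$, put $v=z-\Proj_{A_2}(z)$. Then
\[
y:=\Proj_{\M_2}(x)=x-Uv,\qquad B:=\D\Proj_{\M_2}(x)=U\,\D\Proj_{A_2}(z)\,U^* .
\]
The map $(z,U)\mapsto Uv$ is a submersion, as is seen by varying $U$ and moving $z$ along $v$. By Step 2, $(x,y)$ is good for almost every $(x,z,U)$. Fix such a triple.

Let $\mathbb K\subset\mathbb H$ be the stabilizer of $x-y$, a copy of $\mathrm O(n-1)$ or $\mathrm U(n-1)$. Replacing $U$ by $VU$, $V\in\mathbb K$, leaves $y$ and $x'$ unchanged and replaces $B$ by $VBV^*$. By Lemma~\ref{lem:proj}(i) and Fubini's theorem, it remains to show that
\begin{equation}\label{eq:V}
\Proj_{T_{x'}}VBV^*:\ T_x\to T_{x'}
\end{equation}
is invertible for almost every $V\in\mathbb K$. By analyticity, one such $V$ in each component of $\mathbb K$ is enough.

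The operator $B$ is self-adjoint. It is positive definite on its range $\T_y\M_2^\circ\subset(\FF(x-y))^\perp$, where it equals $(I-\W_{x-y})^{-1}$. This range is an orthogonal sum of $B$-invariant $\FF$-lines. Over $\R$ this is the spectral theorem. Over $\CC$, \eqref{eq:anti} shows that $\mathrm ie$ is an eigenvector whenever $e$ is, and one splits off complex lines inductively. Let $X_0$ be the sum of $d_1$ of these lines.

By goodness, $X=\Pi_{xy}T_x$ also has dimension $d_1$ over $\FF$. Choose $V\in\mathbb K$ with $VX_0=X$. Then $VBV^*=VBV^*\Pi_{xy}$ maps $T_x$ bijectively onto $X$. By goodness again, $\Proj_{T_{x'}}$ is injective on $X$, so \eqref{eq:V} is invertible. When $\FF=\R$, we may multiply $V$ on the right by the reflection that negates an eigenvector of $B$ in $X_0$. This reaches the other component of $\mathbb K$ without changing $VBV^*$. Claim (b) is proved.

\textbf{Step 4: iteration.}
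By Lemma~\ref{lem:proj}, the map $x_0\mapsto y_0\in\M_2^\circ$ is a submersion on an open set of full measure. Apply (a) once and then (b) repeatedly. At each stage we discard the preimage of a null set under a submersion. This gives (A3) for the maps $x_0\mapsto x_k$.

If $d_2<d_1$, claim (b) holds with the two sets interchanged. Applying it repeatedly, starting from $y_0$, gives (A3) for the maps $x_0\mapsto y_k$.
\end{proof}

\subsection{Low-rank matrices with affine constraints}

\begin{corollary}\label{cor:rank}
Let $1\le r<\min\{n_1,n_2\}$ and $1\le m\le r(n_1+n_2-r)$, and let $\M_2=\mathcal D_{\le r}\subset\FF^{n_1\times n_2}$. For almost every affine subspace $\M_1$ of codimension $m$ over $\FF$, the following hold.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For almost every starting matrix, the truncations $y_k$ converge $R$-linearly to a matrix of rank exactly $r$. This limit is an analytic function of the starting matrix near that point.
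\item If $\FF=\CC$, this limit belongs to $\M_1$. The map $\psi$ is an analytic retraction of an open set of full measure onto the manifold of rank-$r$ matrices in $\M_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The group $\GG$ acts transitively on affine subspaces of codimension $m$, and the bound on $m$ says that $d_1+d_2\ge n_1n_2$. Apply Lemma~\ref{lem:rank}, Proposition~\ref{prop:generic}, and Theorems~\ref{thm:main} and~\ref{thm:complex}.
\end{proof}

No restricted isometry property or special initialization is needed, and $\M_1$ may contain positive-dimensional families of matrices of smaller rank. The range of $m$ in (ii) is sharp: for larger $m$, almost every affine subspace misses $\mathcal D_{\le r}$.

\section{Examples}\label{sec:ex}

\paragraph{Clean intersection does not prevent rank drop.}
Let $\M_2=\mathcal D_{\le1}\subset\FF^{3\times3}$ and $\M_1=\{\Diag(a,2b,b):a,b\in\FF\}$. The intersection is the line $b=0$, and $\M_1$ meets both rank strata cleanly. If $|a|<2|b|$, then $\varphi$ sends $(a,b)$ to $(0,4b/5)$. Every starting matrix near $\Diag(0,2,1)$ therefore has limit $0$. So Theorem~\ref{thm:informal}(ii) fails if general position is replaced by clean intersection.

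\paragraph{Transversality does not prevent stalling over $\CC$.}
For small $\epsilon>0$, take
\[
\M_1=\CC^2\times\{(0,\epsilon)\},\qquad\M_2=\{(s,t,s(1-s),s^3t):s,t\in\CC\}.
\]
These manifolds meet transversally in the single point $(1,\epsilon,0,\epsilon)$. For $|t|<1$, the points $(0,t,0,\epsilon)$ and $(0,t,0,0)$ form a stalling pair. The Weingarten map in the fourth coordinate direction vanishes there. Hence $\D\varphi$ on $\M_1$ is multiplication by $1/2$ in the $s$-direction and the identity in the $t$-direction. As in Lemma~\ref{lem:local}, these pairs attract an open set. So general position cannot be replaced by transversality in Theorem~\ref{thm:informal}(iii).

\paragraph{Real sets, and NewtonSLRA.}
Let $P(z)=z^3-2z+2$. For small $\epsilon>0$, take $\M_1=\FF\times\{0\}$ and $\M_2=\{(z,\epsilon P(z)):z\in\FF\}$.

Over $\R$, the positive local minimum of $P$ at $\sqrt{2/3}$ gives a nondegenerate locally nearest stalling pair. It persists under small motions. Thus $\Omega$ and $\Omega'$ can both be nonempty in general position.

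Over $\CC$, consider NewtonSLRA \cite{SS,CHH}. It projects onto $\M_2$ and then intersects the tangent line with $\M_1$. As $\epsilon\to0$, this map converges in $C^1$, near $z=0$ and $z=1$, to Newton's map $z-P(z)/P'(z)$. The latter has the classical attracting cycle $0\mapsto1\mapsto0$. So for small $\epsilon$ and all motions near the identity, NewtonSLRA fails to converge from an open subset of $\M_1$. For almost all of the same motions, APM converges to the intersection from almost every point of $\CC^2$. This supports the order of phases in the hybrid method of \cite{CHH}, where APM comes first.

\section{Conclusion}

For a manifold and a set with conical singularities in general position, the limiting map of alternating projections is analytic on an open set of full measure, and almost no sequence converges to a singular point. Over $\CC$, with $d_1+d_2\ge n$, it retracts that open set onto the smooth part of the intersection. Convergence to the intersection from almost every point holds for arbitrary irreducible complex varieties in general position with $d_1+d_2\ge n$. We have not proved that the limit avoids arbitrary singularities: our argument needs the normal bundle of the model cone to be smooth in the limiting direction. This question remains open, as do global iteration bounds.

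\appendix
\section{Technical lemma}

This is the standard invariant-cone argument, in a form that requires no upper bound on $u_{k+1}$ in terms of $u_k$ and $s_k$.

\begin{lemma}\label{lem:cone}
Let $0\le\alpha<\gamma<\beta$. There are $\epsilon>0$ and $\gamma'<\gamma$ with the following property. Suppose that $s_k,u_k\ge0$ satisfy $u_k=o(\gamma^k)$ and, for all $k\ge0$,
\[
s_{k+1}\le\alpha s_k+e_k,\qquad u_{k+1}\ge\beta u_k-e_k,\qquad
e_k:=\epsilon(s_k+u_k+s_{k+1}+u_{k+1}).
\]
Then $u_k\le s_k$ and $s_{k+1}\le\gamma's_k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,\frac12)$ so small that
\[
\gamma':=\frac{\alpha+2\epsilon}{1-2\epsilon}<\gamma<\frac{\beta-2\epsilon}{1+2\epsilon}.
\]
Put $m_k=\max\{s_k,u_k\}$, so that $e_k\le2\epsilon(m_k+m_{k+1})$. The first inequality shows that
\begin{equation}\label{eq:sdom}
m_{k+1}=s_{k+1}\quad\Longrightarrow\quad m_{k+1}\le\gamma'm_k .
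\end{equation}
Suppose that $u_k>s_k$ for some $k$. The second inequality gives $m_{k+1}>\gamma m_k$. By \eqref{eq:sdom}, we then have $u_{k+1}>s_{k+1}$ and $u_{k+1}>\gamma u_k$. Repeating this argument contradicts $u_k=o(\gamma^k)$. Hence $m_k=s_k$ for all $k$, and \eqref{eq:sdom} gives the decay.
\end{proof}

\end{document}
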